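# Tight Bounds for Data-Independent Filter Pruning via Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized dense ReLU layer can be pruned to $O(1/\varepsilon^2)$ neurons with error $\varepsilon$ on every input, whatever its dimension. A convolutional layer can be pruned as far when the error is averaged over a data distribution, and almost as far when its activation is linear. We show that the worst case for ReLU filters is very different.

For kernel size $k$ and any inverse-polynomial error $\varepsilon$, the optimal number of filters is $k^{1-o(1)}/\varepsilon^2$, and sensitivity sampling attains it. The lower bound holds even if the compressed layer uses entirely new filters and arbitrary polynomially bounded activations. Fine-tuning, merging and distillation into a narrower layer therefore cannot avoid it. It also follows that sharing weights over $N$ positions can multiply the number of neurons needed for uniform approximation by $N^{1-o(1)}$, essentially the largest possible factor. The hard inputs are noisy Reed–Muller codewords. At constant error, we show that every constant-query locally decodable code yields a layer that resists pruning.

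## 1 Introduction

Convolutional networks are usually compressed by removing whole filters, because the result is a smaller network of the same kind. Mussay et al. (2020a) asked for compression with a **provable trade-off between size and error on every input**, including adversarial ones. They obtained such a guarantee for neurons by coreset sampling, and named convolutional filters as the next problem. Their follow-up (Mussay et al., 2020b) treats a filter as a neuron acting on a patch. This gives an upper bound that grows with the patch dimension. To our knowledge, no matching lower bound was known.

There are good reasons to expect that the kernel size should not matter. Normalize a layer by the operator norms of its filters, as is natural when errors must be propagated through a network. Then $O(1/\varepsilon^2)$ sampled filters suffice on any fixed data distribution. For dense layers, the same number suffices on all inputs at once. For linear convolutional layers, matrix concentration gives a worst-case guarantee at the cost of a logarithm. Finally, pruning is followed in practice by fine-tuning, which can replace the surviving filters with better ones.

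We prove that this expectation is false. A single ReLU convolutional layer can require a number of filters nearly proportional to its kernel size, however those filters are chosen. The reason is that a filter can act as the local decoder of an error-correcting code. One signal of length $k$ can then control almost $k$ filters independently, at most positions simultaneously.

**Our Contributions:**

- We determine the data-independent size–error trade-off for convolutional layers, up to a factor $k^{o(1)}$, at every inverse-polynomial error (Theorems 4 and 5). The main result is the lower bound, which allows retraining.
- We show that the factor $N$ paid for making a shallow network convolutional is essentially necessary (Corollary 7).
- At constant error, we rule out coresets of size polylogarithmic in $k$, and show that subpolynomial coresets would imply superpolynomial lower bounds for locally decodable codes (Theorem 8). The exact size in this regime remains open.

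## 2 Related Work

### 2.1 Coresets and Codes

Our algorithm is standard sensitivity sampling (Langberg and Schulman, 2010). Its analysis uses Gaussian comparison in the manner of Bartlett and Mendelson (2002).

Locally decodable codes were defined by Katz and Trevisan (2000); see Yekhanin (2012). That they obstruct uniform concentration of multilinear forms and smooth functions is known from Briët, Naor and Regev (2012) and Briët, Dvir and Gopi (2019). Briët and Labib (2021) and Briët and Green (2022) use them to build rich families of translation-invariant correlations. We borrow the carry-free embedding into the integers from the latter paper. These works are the closest to ours in technique. The new difficulty here is to control an arbitrary dense filter that was never part of the original layer.

### 2.2 Model Compression

**Filter pruning:** The guarantees of Baykal et al. (2019) and Liebenwein et al. (2020) hold for inputs drawn from the data distribution. Mussay et al. (2020a,b) and Tukan et al. (2022) give data-independent coresets with dimension-dependent size. Wang et al. (2026) give uniform compression bounds for dense networks with analytic activations.

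**Lower bounds:** Mussay et al. (2020a) rule out neuron coresets with multiplicative error. Ferré et al. (2026) bound what neuron pruning can extract from a random network. Both restrict the compressed model to the original neurons. Our bound concerns additive error and has no such restriction.

**Weight sharing:** Averaging a shallow network over a finite group $\Gamma$ makes it invariant at the cost of a factor $|\Gamma|$ in width. Chen et al. (2026) study this upper bound and give a separation for a group of order four. We show that it is essentially tight for uniform approximation over large cyclic groups.

## 3 Method

We describe the ideas first and then state the results. All proofs are in the Appendix.

### 3.1 Data-Independent Coreset for Filter Pruning

Algorithm 1 samples filters in proportion to the product of their incoming and outgoing operator norms. On a window of $k$ positions a filter is a group of $k$ neurons, and this is the source of the factor $k$ in its analysis.

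> **Algorithm 1:** FilterCoreset$(F,m)$
>
> **Input:** a layer $F(x)=\sum_iV_i\phi(W_ix)$ and a sample size $m$.
>
> 1. Set $\mathrm{pr}(i)$ proportional to $\|V_i\|\|W_i\|$.
> 2. Draw $i_1,\dots,i_m$ independently from $\mathrm{pr}$.
> 3. Return $\tilde F(x)=\sum_{j=1}^m V_{i_j}\phi(W_{i_j}x)/(m\,\mathrm{pr}(i_j))$.

For the lower bound, the signal lists the values of a polynomial of degree $p-1$ over $\mathbb F_p$. Its sum along a line depends only on the direction of the line. A filter that computes this sum therefore returns the same symbol at most positions, and there are nearly as many independent directions as positions.

A retrained filter might try to read many directions at once. We show that it cannot. Its large weights reveal few directions, and its small weights act as independent noise. Hence a narrow layer misses most of what the original layer computes.

### 3.2 Preliminaries

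A signal is a map $x:\mathbb Z_N\to\mathbb R^c$. Its norm is given by $\|x\|^2=\mathbb E_t|x_t|^2$, where $\mathbb E_t$ averages over $\mathbb Z_N$. A convolution of kernel size $k\le N$ is a map $(w*x)_t=\sum_{u=0}^{k-1}w_ux_{t+u}$ with matrix coefficients. We write $\phi$ for the ReLU. Biases are supplied by an input channel equal to $1$.

**Definition 1 (layer).** A *layer* is a finite sum $F(x)=\sum_iV_i\phi(W_ix)$. Each filter $W_i$ is a convolution with one output channel, and each $V_i$ is a convolution with one input channel. The *total sensitivity* is $s(F)=\sum_i\|V_i\|\|W_i\|$, in operator norms.

**Definition 2 (coreset).** An *$\varepsilon$-coreset* of $F$ is a subset $\mathcal C$ of its filters, with new outgoing convolutions $\tilde V_i$, such that
$$\Big\|F(x)-\sum_{i\in\mathcal C}\tilde V_i\phi(W_ix)\Big\|\le\varepsilon\|x\|\quad\text{for every }x.$$
Let $m^*(k,\varepsilon)$ be the least size that suffices for every layer with $s(F)\le1$ and kernel sizes at most $k$, over all signal lengths and channel counts.

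Our hard layers have one signal channel and end in average pooling:
$$F(x)=\sum_i\alpha_i\,\mathbb E_t\,\phi\big((w_i*x)_t+\beta_i\big).$$
We call these *pooled layers*. They are layers with $k=N$ acting on $(x,1)$, and they satisfy
$$s(F)\le s_1(F):=\sum_i|\alpha_i|(\|w_i\|_1+|\beta_i|).$$

**Definition 3 (replacement).** A *replacement with $m$ filters* is a function
$$G(x)=\sum_{j=1}^m\mathbb E_t\,\psi_j\big((w_j*x)_t\big),$$
where the $w_j\in\mathbb R^N$ and the Borel functions $\psi_j$ are arbitrary. It is *$B$-bounded* if $|\psi_j|\le B$ for all $j$.

Suppose that any convolutional layer with $m$ filters approximates a pooled layer on $[-1,1]^N$. Averaging its output over positions gives a replacement with no larger error. If it is a ReLU layer with polynomially bounded parameters, then the replacement is polynomially bounded, after clipping each $\psi_j$ outside the range that is used.

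### 3.3 Main Theoretical Results

We begin with the limit on compression.

**Theorem 4 (no narrow replacement).** Fix $\delta,A>0$. Let $N$ be sufficiently large and let $N^{-A}\le\varepsilon\le N^{-\delta}$. There is a pooled layer $F$ with $s_1(F)\le1$ such that every $N^A$-bounded replacement $G$ satisfying
$$|F(x)-G(x)|\le\varepsilon\quad\text{for all }x\in[-1,1]^N$$
has at least $N^{1-\delta}/\varepsilon^2$ filters. The boundedness assumption is unnecessary if $G$ uses only filters of $F$.

The proof is in Appendices A.1 and A.2. Sampling matches this bound, without any retraining.

**Theorem 5 (filter coreset).** Let $F$ have kernel sizes at most $k$, and let $\tilde F$ be the output of Algorithm 1. With probability at least $1-\eta$,
$$\|F(x)-\tilde F(x)\|\le s(F)\,\frac{35\sqrt k+\sqrt{2\ln(1/\eta)}}{\sqrt m}\,\|x\|\quad\text{for every }x.$$

The proof is in Appendix A.3. The bound does not depend on the signal length, the number of channels or the original width.

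**Corollary 6 (optimal trade-off).** For every fixed $\gamma>0$ and $\varepsilon=k^{-\gamma}$,
$$k^{1-o(1)}/\varepsilon^2\le m^*(k,\varepsilon)\le O(k/\varepsilon^2).$$

A filter on $\mathbb Z_N$ consists of $N$ neurons. Allowing these to be pruned separately removes the obstruction.

**Corollary 7 (price of weight sharing).** The translation-invariant function $F$ of Theorem 4 is $\varepsilon$-approximated on $[-1,1]^N$ by $O(N/\varepsilon^2)$ of its own neurons, reweighted. Every $N^A$-bounded replacement with this error has at least $N^{2-\delta}/\varepsilon^2$ neurons.

Both corollaries are proved in Appendix A.4. Table 1 compares the settings.

| Layer | Error guarantee | Neurons or filters |
|---|---|---|
| Dense, ReLU | all inputs | $O(1/\varepsilon^2)$ |
| Convolutional, ReLU | root mean square on a fixed distribution | $O(1/\varepsilon^2)$ |
| Convolutional, linear | all inputs | $O(\log(Nc)/\varepsilon^2)$ |
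| **Convolutional, ReLU** | **all inputs**, $\varepsilon=k^{-\Theta(1)}$ | $k^{1-o(1)}/\varepsilon^2$, **tight** |

*Table 1: Coreset sizes for total sensitivity 1 and at most $c$ input and output channels. The first three rows are standard. They follow from Theorem 5 with $k=1$, a variance computation, and Tropp (2012), respectively.*

### 3.4 From Small Error to Constant Error

A binary $q$-query *locally decodable code* encodes $n$ bits into $L$ bits. Each message bit can be recovered with probability $1/2+\Omega(1)$ from $q$ queries, even when a constant fraction of the codeword is corrupted. The next theorem requires no symmetry or linearity of the code.

**Theorem 8.** For every family of binary constant-query locally decodable codes, there is a constant $\varepsilon_0>0$ such that $m^*(k,\varepsilon_0)=\Omega(n)$ for some $k=O(L^2)$.

The proof is in Appendix A.5. The codes of Efremenko (2012) have $L=\exp\exp O(\sqrt{\log n\log\log n})$, so $m^*(k,\varepsilon_0)$ exceeds every power of $\log k$. The recent codes of arXiv:2612.15483 (Theorem 25) have $L=\exp\exp O((\log\log n)^2)$, which gives
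$$m^*(k,\varepsilon_0)\ge\exp\exp\Omega\big(\sqrt{\log\log k}\big).$$

Conversely, proving $m^*(k,\varepsilon)=k^{o(1)}$ for every fixed $\varepsilon$ would show that all such codes have superpolynomial length. To our knowledge, that problem is open.

Theorem 4 itself cannot be extended to constant error, because its class of layers then has polynomially smaller coresets.

**Proposition 9.** Fix $\varepsilon\in(0,1)$. Every pooled layer with $s_1(F)\le1$ is $\varepsilon$-approximated on $[-1,1]^N$ by $O_\varepsilon(N^{1-\Omega(\varepsilon^2)})$ of its filters, reweighted.

The proof is in Appendix A.6.

## 4 Conclusion

Data independence costs only a constant factor for neurons, but it costs nearly a factor of the kernel size for filters. At inverse-polynomial error, sensitivity sampling is optimal up to $k^{o(1)}$ among all methods that return one convolutional layer with polynomially bounded weights.

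The lower bounds are asymptotic and concern large kernels. They do not limit the pruning of $3\times3$ filters. Two questions remain: the exact size at constant error, and whether a deeper replacement can be narrower.

## References

- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- C. Baykal, L. Liebenwein, I. Gilitschenski, D. Feldman, D. Rus. Data-dependent coresets for compressing neural networks with applications to generalization bounds. *ICLR*, 2019.
- J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing*, 2019.
- J. Briët, B. Green. Multiple correlation sequences not approximable by nilsequences. *Ergodic Theory Dynam. Systems*, 2022.
- J. Briët, F. Labib. High-entropy dual functions over finite fields and locally decodable codes. *Forum Math. Sigma*, 2021.
- J. Briët, A. Naor, O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electron. Res. Announc. Math. Sci.*, 2012.
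- Y. Chen, T. Qin, X. Tian, F. He, D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. *TMLR*, 2026.
- K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.
- D. Ferré, F. Giroire, F. Mallmann-Trenn, E. Natale. Structured vs. unstructured pruning: an exponential gap. arXiv:2603.02234, 2026.
- D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.
- J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.
- M. Langberg, L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- L. Liebenwein, C. Baykal, H. Lang, D. Feldman, D. Rus. Provable filter pruning for efficient neural networks. *ICLR*, 2020.
- B. Mussay, M. Osadchy, V. Braverman, S. Zhou, D. Feldman. Data-independent neural pruning via coresets. *ICLR*, 2020a.
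- B. Mussay, D. Feldman, S. Zhou, V. Braverman, M. Osadchy. Data-independent structured pruning of neural networks via coresets. arXiv:2008.08316, 2020b.
- Z. Nie, A. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory A*, 2015.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- M. Tukan, L. Mualem, A. Maalouf. Pruning neural networks via coresets and convex geometry: towards no assumptions. *NeurIPS*, 2022.
- H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
- S. Yekhanin. Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, 2012.
- *Quasipolynomial-size private simultaneous messages, improved PIR and LDC.* arXiv:2612.15483, 2026.

## A Appendix

### A.1 Proof of Theorem 4

**Parameters.** We may assume $\delta<1\le A$. Fix the following constants, in order:

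- $\theta=\delta/13$ and $b=\lceil4A\rceil+1$;
- an even integer $C\ge800b(4A+4)/\theta$;
- an integer $\ell\ge13Cb/\theta$.

Asymptotic notation refers to $N\to\infty$ and may depend on these constants. By Bertrand's postulate, there is an odd prime $p$ such that $M=8\ell p$ satisfies $8M^\ell\le N\le8(2M)^\ell$. Put
$$d=p-1,\qquad d_0=\lfloor d/4\rfloor,\qquad r=p^{13C},\qquad \tau^2=\frac{\theta\ln N}{8\pi^2bp}.$$
Then $N=\Theta(p^\ell)$ and $r^b\le N^\theta$.

**Folding the positions.** Represent $\mathbb Z_N$ and $\mathbb F_p$ by their least nonnegative residues. Define $\Pi:\mathbb Z_N\to\mathbb F_p^\ell$ and $\iota:\mathbb F_p^\ell\to\mathbb Z_N$ by
$$\Pi(t)=\big(\lfloor t/M^j\rfloor\bmod p\big)_{j=0}^{\ell-1},\qquad \iota(y)=\sum_{j=0}^{\ell-1}y_jM^j.$$
We use three properties.

**(F1)** Every fiber of $\Pi$ has at most $K=O(1)$ points. Indeed, there are $(8\ell)^\ell$ preimages in each period of length $M^\ell$.

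**(F2)** For each $u$, the difference $\Pi(t+u)-\Pi(t)$ takes at most $2^{\ell+1}$ values as $t$ varies. Indeed, addition modulo $N$ adds some $u'\in\{u,u-N\}$, and
$$\lfloor(t+u')/M^j\rfloor-\lfloor t/M^j\rfloor-\lfloor u'/M^j\rfloor\in\{0,1\}.$$

**(F3)** At least half of the positions $t$ are *good*, meaning that $\Pi(t+\iota(y))=\Pi(t)+y$ for all $y$. There is no carry or wraparound if $t<M^\ell\lfloor N/M^\ell\rfloor$ and the lowest $\ell$ base-$M$ digits of $t$ are at most $M-p$. These conditions hold for a fraction at least $(7/8)^2$ of the positions.

**Polynomials.** Let $\mathbb P$ be the projective space of dimension $\ell$ over $\mathbb F_p$. It consists of the affine points $(1:y)$, identified with $y\in\mathbb F_p^\ell$, and the directions $(0:v)$. Fix a representative $v$ of each direction.

Let $\mathcal P$ be the space of homogeneous forms of degree $d$ in $X_0,\dots,X_\ell$. Since $d=p-1$, these are functions on $\mathbb P$. The sum $\sum_{\lambda\in\mathbb F_p}\lambda^i$ is $0$ for $0\le i<d$ and $-1$ for $i=d$. Therefore
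$$\sum_{\lambda\in\mathbb F_p}f(y+\lambda v)=-f(0:v)\qquad(f\in\mathcal P).\tag{1}$$
For a direction $v$, we abbreviate $f(0:v)$ to $f(v)$.

For $H\subseteq\mathbb P$, let $\overline H$ be the common zero set of the degree-$d_0$ forms that vanish on $H$. We need the following version of the closure bound of Nie and Wang (2015):
$$|\overline H|=O(|H|).\tag{2}$$
To prove it, note that no nonzero form of degree $d_0<p$ vanishes everywhere. Hence there is a set $E$ of $\binom{d_0+\ell}{\ell}=\Omega(|\mathbb P|)$ points whose evaluations on these forms are linearly independent. The same holds for $gE$, for every $g\in GL_{\ell+1}(\mathbb F_p)$. Evaluations at points of $\overline H$ lie in a space of dimension at most $|H|$, so $|gE\cap\overline H|\le|H|$. Averaging over $g$ gives $|E||\overline H|/|\mathbb P|\le|H|$, which proves (2).

In the same way, choose a set $\mathcal D$ of $\binom{d_0+\ell-1}{\ell-1}$ directions with independent evaluations on degree-$d_0$ forms. It has the following property.

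**(I)** If $v\in\mathcal D\setminus\overline H$, then some $\Delta_v\in\mathcal P$ equals $1$ at $v$ and vanishes on $\overline H\cup(\mathcal D\setminus\{v\})$.

To obtain $\Delta_v$, multiply two degree-$d_0$ forms that separate $v$ from these two sets. Then pad the degree with a linear form that is nonzero at $v$, and rescale. The case $H=\emptyset$ shows that the evaluations at $\mathcal D$ are also independent on $\mathcal P$.

**Test inputs.** For $a\in\mathbb F_p$, let $[a]\in(-\frac12,\frac12)$ be congruent to $a/p$ modulo $1$. For $Z\subseteq\mathcal D$, let $\mathcal P_Z$ be the subspace of $\mathcal P$ that vanishes on $Z$. Let $\mu_Z$ be the law of the signal
$$x_t=[f(\Pi(t))]+\tau g_{\Pi(t)}+\tau g'_t,$$
where $f$ is uniform in $\mathcal P_Z$ and all the $g_y,g'_t$ are independent standard Gaussians. This signal leaves $[-1,1]^N$ with probability at most $2Ne^{-1/(16\tau^2)}=N^{-\omega(1)}$.

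The main step is that no filter can sense many directions.

**Lemma 10.** For every $w\in\mathbb R^N$ there is $J\subseteq\mathcal D$ with $|J|\le r$ such that the following holds. For all $t$ and $Z$, the laws of $(w*x)_t$ under $\mu_Z$ and $\mu_{Z\cap J}$ are within total variation distance $N^{-4A-2}$.

We prove the lemma in A.2.

**The layer.** Choose disjoint sets $\mathcal D_1,\dots,\mathcal D_b\subseteq\mathcal D$, each of size $n=\lfloor|\mathcal D|/b\rfloor\ge N^{1-\theta}$. Put $T=\lceil N^{-10\theta}\varepsilon^{-2}\rceil$. The range of $\varepsilon$ gives
$$T\le2N^{-10\theta}\varepsilon^{-2}\le N^{2A}\le n^{b-1}.$$
Choose any set $\mathcal T'\subseteq\mathcal D_2\times\dots\times\mathcal D_b$ of size $T$, and let $\mathcal T=\mathcal D_1\times\mathcal T'$. For $\mathbf v=(v_1,\dots,v_b)\in\mathcal T$, define
$$w_{\mathbf v}=\sum_{j=1}^b\sum_{\lambda\in\mathbb F_p}e_{\iota(\lambda v_j)},\qquad F_0(x)=\frac1{nT}\sum_{\mathbf v\in\mathcal T}\mathbb E_t\cos\big(2\pi(w_{\mathbf v}*x)_t\big),$$
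where $e_u$ is a standard basis vector. The $b$ lines meet only at the origin, so $\|w_{\mathbf v}\|_1=bp$ and $\|w_{\mathbf v}\|_2^2=b^2+b(p-1)\le2bp$.

Replace $\cos(2\pi u)$ on $[-bp,bp]$ by a piecewise linear interpolant with error at most $\varepsilon$. The interpolant has the form $\phi(1)+\sum_i\gamma_i\phi(u-\beta_i)$ with $|\beta_i|\le bp$. Also $\sum_i|\gamma_i|=O(p)$, since the derivative of the cosine has total variation $O(p)$ on this interval. Multiplying by $N^{-\theta}$ gives a pooled layer $F$ with
$$s_1(F)=O(p^2N^{-\theta})\le1,\qquad |F-N^{-\theta}F_0|\le\varepsilon\ \text{ on }[-1,1]^N.$$

**The response of the layer.** Let $z\in\{0,1\}^{\mathcal D}$ be the indicator of $Z$, and put $\Phi(z)=N^{-\theta}\mathbb E_{\mu_Z}F_0$. For fixed $\mathbf v$ and $t$, consider the linear functional
$$\Lambda(f)=\sum_{j,\lambda}f\big(\Pi(t+\iota(\lambda v_j))\big).$$
Orthogonality of characters gives
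$$\mathbb E_{\mu_Z}\cos\big(2\pi(w_{\mathbf v}*x)_t\big)=e^{-2\pi^2\sigma^2}\,\mathbf 1[\Lambda\text{ vanishes on }\mathcal P_Z].$$
Here $\sigma^2$ is the variance of the Gaussian part of $(w_{\mathbf v}*x)_t$, which does not depend on $Z$.

If $\Lambda$ is outside the span of the evaluations at $\mathcal D$, the indicator is always zero. Otherwise $\Lambda(f)=\sum_vc_vf(v)$ with unique coefficients, and the indicator is the monomial $\prod_{v:c_v\ne0}z_v$. Let $H$ consist of the at most $bp$ points read by $\Lambda$. By (I), $c_v=\Lambda(\Delta_v)=0$ for $v\notin\overline H$. By (2), the monomial therefore has degree $O(p)\le r$.

If $t$ is good, then (1) shows that the monomial is $z_{v_1}\cdots z_{v_b}$. In this case $\sigma^2=2\tau^2\|w_{\mathbf v}\|_2^2\le4bp\tau^2$, so $e^{-2\pi^2\sigma^2}\ge N^{-\theta}$.

All other positions contribute nonnegative coefficients. Thus $\Phi$ is a multilinear polynomial of degree at most $r$, and
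$$\text{the coefficient of }z_{v_1}\cdots z_{v_b}\text{ in }\Phi\text{ is at least }\frac{N^{-2\theta}}{2nT}\quad\text{for every }\mathbf v\in\mathcal T.\tag{3}$$

**The response of a replacement.** Suppose that an $N^A$-bounded replacement $G$ has error at most $\varepsilon$ and has $m<N^{1-\delta}\varepsilon^{-2}\le N^{2A+1}$ filters. Let $J_j$ be the set that Lemma 10 assigns to $w_j$, and define
$$\tilde\Phi(z)=\sum_{j=1}^m\mathbb E_{\mu_{Z\cap J_j}}\mathbb E_t\,\psi_j((w_j*x)_t).$$
This differs from $\mathbb E_{\mu_Z}G$ by at most $2mN^AN^{-4A-2}=o(\varepsilon)$. Inputs outside the cube also contribute $o(\varepsilon)$, because $F_0$ and $G$ are polynomially bounded everywhere. Hence
$$|\Phi-\tilde\Phi|\le3\varepsilon\tag{4}$$
on $\{0,1\}^{\mathcal D}$. The same bound holds for the multilinear extension on $[0,1]^{\mathcal D}$.

The $j$th term of $\tilde\Phi$ depends only on the variables in $J_j$. So $\tilde\Phi$ has degree at most $r$, and the number of monomials from (3) that occur in it is at most
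$$mr^b\le N^{1-12\theta}\varepsilon^{-2}\le nT/2.$$
Call the other tuples of $\mathcal T$ *missed*.

**Combining the bounds.** Let $B(z^1,\dots,z^b)$ be the part of $\Phi-\tilde\Phi$ whose monomials contain exactly one variable from each $\mathcal D_j$ and no others. Setting all remaining variables to zero, we have
$$B(z^1,\dots,z^b)=\partial_{\lambda_1}\cdots\partial_{\lambda_b}(\Phi-\tilde\Phi)(\lambda_1z^1,\dots,\lambda_bz^b)\big|_{\lambda=0}.$$
Markov's polynomial inequality states that $|q'(0)|\le2r^2\max_{[0,1]}|q|$ whenever $\deg q\le r$. Apply it $b$ times to (4), and then split each argument of $B$ into its positive and negative parts. For all sign vectors $z^j$, this gives
$$|B(z^1,\dots,z^b)|\le3\varepsilon(4r^2)^b=O(N^{2\theta}\varepsilon).\tag{5}$$

For $v\in\mathcal D_1$, let $n_v\le T$ count the missed tuples that start with $v$. Then $\sum_v\sqrt{n_v}\ge\sum_vn_v/\sqrt T\ge n\sqrt T/2$.

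Choose $z^2,\dots,z^b$ uniformly among sign vectors, and then choose $z^1$ to maximize $B$. By the iterated Khintchine inequality, a $(b-1)$-linear form in random signs has expected absolute value at least $2^{-(b-1)/2}$ times the Euclidean norm of its coefficients. Thus (3) gives
$$\max|B|\ge2^{-b/2}\,\frac{N^{-2\theta}}{2nT}\sum_v\sqrt{n_v}=\Omega\Big(\frac{N^{-2\theta}}{\sqrt T}\Big)=\Omega(N^{3\theta}\varepsilon).$$
This contradicts (5).

**Unbounded reweighting.** If $G$ uses only filters of $F$, run the same argument with $\tau=0$. The test inputs now lie in the cube and take finitely many values. Each filter has at most $bp$ nonzero weights, so all of them can be declared heavy in the first step of A.2. That step then gives Lemma 10 with distance zero, and no bound on $\psi_j$ is needed. ∎

*Remark.* The proof uses $\mathbb Z_N$ only through its size and (F1)–(F3). It applies to square images with $N$ pixels by taking $\ell$ even and folding each axis onto $\mathbb F_p^{\ell/2}$, which changes only the constants in (F1) and (F2).

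### A.2 Proof of Lemma 10

The case $w=0$ is trivial, so rescale to $\|w\|_2=1$. Put $h=p^{6C}$ and $D=Cd_0$.

**Heavy weights.** Call $u$ *heavy* if $|w_u|>1/(Kh)$, and let
$$H=\{\Pi(t+u)-\Pi(t):t\in\mathbb Z_N,\ u\text{ heavy}\},\qquad J=\overline H\cap\mathcal D.$$
By (F2) and (2), $|J|=O(h^2)\le r$.

Fix $t$. Let $w'_y$ be the sum of the $w_u$ with $\Pi(t+u)-\Pi(t)=y$. Put $\rho=(1+\|w'\|_2^2)^{1/2}$ and $a_y=w'_y/\rho$. Then $\|a\|_2\le1$. By (F1), $|a_y|\le1/h$ on the *light* set $\mathcal L=\mathbb F_p^\ell\setminus\overline H$.

Translations of $\mathbb F_p^\ell$ fix every direction, so they preserve $\mathcal P_Z$. Hence $(w*x)_t/\rho$ is distributed as $R+S+\tau g$, where $g$ is an independent standard Gaussian and
$$R=\sum_{y\in\overline H\cap\mathbb F_p^\ell}a_y[f(y)],\qquad S=\sum_{y\in\mathcal L}a_y[f(y)].$$

If $f\in\mathcal P_{Z\cap J}$, then $f-\sum_{v\in Z\setminus J}f(v)\Delta_v$ lies in $\mathcal P_Z$ and agrees with $f$ on $\overline H$. The two spaces thus have the same image under restriction to $\overline H$. It follows that $R$ has the same law for $Z$ and for $Z\cap J$.

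Let $\mathcal Q\subseteq\mathcal P$ consist of the forms that are divisible by $X_0$ and vanish on $\overline H$. It is contained in every $\mathcal P_Z$. From now on, condition on the coset $f+\mathcal Q$, which fixes $R$.

Let $S'=\sum_{y\in\mathcal L}a_y[\xi_y]$, where the $\xi_y$ are independent and uniform in $\mathbb F_p$. It suffices to prove, for every coset, that
$$d_{TV}(S+\tau g,\ S'+\tau g)=O(N^{-4A-3}).\tag{6}$$

**Counting dependencies.** For $Y\subseteq\mathcal L$, call $y\in Y$ *free in $Y$* if some form in $\mathcal Q$ vanishes on $Y\setminus\{y\}$ but not at $y$. Adding random multiples of these forms shows that the values of $f$ at free points are independent and uniform. They are also independent of the other values on $Y$.

Call a set *stuck* if it has no free point. The set $Y^*$ of non-free points of $Y$ is stuck. Otherwise, a form isolating a point within $Y^*$ could be corrected at the free points so as to isolate it within $Y$.

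We claim that every nonempty stuck set of size $i\le D$ has $i>d_0$, and that
$$\text{there are at most }(2p^{2C})^i\text{ stuck sets of size }i.\tag{7}$$

Let $Y$ be such a set, and let $y\in Y$. Take a maximal family of disjoint $C$-subsets of $Y\setminus\{y\}$ whose affine spans avoid $y$. It has at most $d_0$ members. Let $U_y$ consist of the remaining points of $Y\setminus\{y\}$. By maximality, every $C$-subset of $U_y$ has $y$ in its affine span.

Suppose that $|U_y|\le d_0$. For each member of the family, and for each point of $U_y$, choose a linear form that vanishes there but not at $y$. Multiply these together with a degree-$d_0$ form that vanishes on $\overline H$ but not at $y$. The product has degree at most $3d_0<d$. Padding with a power of $X_0$ gives a form in $\mathcal Q$ that makes $y$ free, a contradiction. Hence $|U_y|>d_0\ge|Y|/C$.

Now sample $\lceil\sqrt p\rceil$ points of $Y$ without replacement. By Hoeffding's inequality, the sample contains fewer than $C$ points of a given $U_y$ with probability $e^{-\Omega(\sqrt p)}$. Since $|Y|=O(p)$, some sample contains $C$ points of every $U_y$.

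The set $Y$ then lies in the union of the affine spans of the $C$-subsets of this sample. That union has at most $p^{2C}$ points. There are at most $p^{\ell\lceil\sqrt p\rceil}\le2^{d_0}$ possible samples in $\mathbb F_p^\ell$, which proves (7).

**Bound on the moments.** For $1\le j\le D$, expand $\mathbb ES^j-\mathbb ES'^j$ over $j$-tuples of light points. Consider a tuple with support $Y$. It contributes zero if $Y^*$ is empty. It also contributes zero if a free point occurs exactly once, since $[\xi_y]$ has mean zero. Otherwise its contribution has absolute value at most
$$h^{-|Y^*|}\prod_{y\in Y\setminus Y^*}a_y^2.$$
Each support arises from at most $D^D\le p^{2D}$ tuples. For fixed $Y^*$, the products sum to at most $\prod_y(1+a_y^2)\le e$. By (7),
$$|\mathbb ES^j-\mathbb ES'^j|\le e\,p^{2D}\sum_{i>d_0}(2p^{-4C})^i\le p^{-D}.\tag{8}$$

**From moments to total variation.** We finish by Fourier smoothing, as in analyses of bounded independence (Kane et al., 2010).

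The variables $[\xi_y]$ are symmetric and bounded by $1/2$, and $D$ is even. Comparison with Gaussian moments gives $\mathbb ES'^D\le2^{-D}(D-1)!!$. For $|\omega|\le\sqrt D$, Taylor's theorem and (8) give
$$|\mathbb Ee^{i\omega S}-\mathbb Ee^{i\omega S'}|\le e^{\sqrt D}p^{-D}+\frac{2D^{D/2}}{D!}\,\mathbb ES'^D\le e^{\sqrt D}p^{-D}+2(e/4)^{D/2}=e^{-\Omega(p)}.$$
Adding $\tau g$ multiplies both characteristic functions by $e^{-\tau^2\omega^2/2}$. By Fourier inversion, the two densities in (6) differ everywhere by at most
$$e^{-\Omega(p)}+\tau^{-1}e^{-\tau^2D/2}.$$
Since $d_0\ge p/5$, the choice of $C$ gives
$$\frac{\tau^2D}{2}\ge\frac{\theta C\ln N}{800b}\ge(4A+4)\ln N.$$
Also $\tau^{-1}\le\sqrt N$, so the densities differ by $O(N^{-4A-7/2})$.

Finally, $|S|,|S'|\le\sqrt N/2$ by Cauchy–Schwarz. Both laws in (6) therefore have mass $e^{-\Omega(N)}$ outside $[-\sqrt N,\sqrt N]$. Integrating the density bound over this interval proves (6). ∎

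### A.3 Proof of Theorem 5

By homogeneity, we may assume that $s(F)=1$ and write $F(x)=\mathbb E_{i\sim\mathrm{pr}}V_i\phi(W_ix)$ with $\|V_i\|=\|W_i\|=1$. We may also use unnormalized Euclidean norms, written $|\cdot|$.

**Bound on one window.** For an interval $I\subseteq\mathbb Z_N$, let $A_i$ and $B_i$ consist of the rows of $V_i^\top$ and $W_i$ indexed by $I$. Their operator norms are at most $1$, and their squared Frobenius norms are at most $|I|$. Put
$$h_i(x,y)=\langle A_iy,\phi(B_ix)\rangle,\qquad R_I=\sup_{|x|,|y|\le1}\Big(\frac1m\sum_jh_{i_j}(x,y)-\mathbb E_ih_i(x,y)\Big).$$
On the two unit balls,
$$|h_i(x,y)-h_i(x',y')|^2\le2|A_i(y-y')|^2+2|B_i(x-x')|^2.$$
Let $g_j$ be standard Gaussians and let $\gamma_j,\gamma'_j$ be standard Gaussian vectors, all independent. Symmetrization and the Sudakov–Fernique inequality give
$$\mathbb ER_I\le\frac{\sqrt{2\pi}}m\,\mathbb E\sup_{x,y}\sum_jg_jh_{i_j}(x,y)\le\frac{2\sqrt\pi}m\,\mathbb E\Big(\Big|\sum_jA_{i_j}^\top\gamma_j\Big|+\Big|\sum_jB_{i_j}^\top\gamma'_j\Big|\Big)\le4\sqrt{\frac{\pi|I|}m}.$$

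**Summing the windows.** Partition $\mathbb Z_N$ into intervals of length $k$, except for one whose length lies in $[k,2k)$. By translation invariance, $R_I$ depends only on $|I|$ and the sample.

The term for $I$ reads $x$ only on $I$ and the next interval. It reads $y$ only on $I$ and the previous interval. Homogeneity and Cauchy–Schwarz therefore give
$$\langle y,\tilde F(x)-F(x)\rangle\le2|x||y|\max_IR_I.$$
So the expected worst-case error on the unit ball is at most $8\sqrt\pi(1+\sqrt2)\sqrt{k/m}\le35\sqrt{k/m}$. Changing one sample changes this error by at most $2/m$. McDiarmid's inequality completes the proof. ∎

### A.4 Proofs of Corollaries 6 and 7

The upper bound in Corollary 6 is Theorem 5. For the lower bound, note that $\|(x,1)\|\le\sqrt2$ on the cube. Pooling the output of an $\varepsilon$-coreset thus gives a replacement with error $\sqrt2\varepsilon$ that uses only original filters. Apply Theorem 4 with $N=k$, this error, $A=\gamma$ and arbitrarily small $\delta<\gamma$.

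For Corollary 7, regard $F$ as a dense layer with one neuron for each filter and position. This is a layer with signal length $1$, kernel size $1$ and $N+1$ input channels. Its total sensitivity is at most $s_1(F)\le1$, and its inputs have norm at most $\sqrt{N+1}$. Theorem 5 gives $O(N/\varepsilon^2)$ neurons. The lower bound is that of Theorem 4, multiplied by $N$. ∎

### A.5 Proof of Theorem 8

We use the standard normal form (Katz and Trevisan, 2000; Yekhanin, 2012). After changing $L$ by a constant factor, there is a code $E:\{\pm1\}^n\to\{\pm1\}^L$ with the following property. For each $i$, there is a family $\mathcal M_i$ of $\Omega(L)$ disjoint $q$-subsets of $\{1,\dots,L\}$ such that, for a uniform message $\sigma$,
$$\mathbb E_\sigma\Big[\sigma_i\prod_{a\in Y}E(\sigma)_a\Big]=\Omega(1)\quad\text{for every }Y\in\mathcal M_i.$$

**Encoding by frequencies.** Let $K=2L+1$ and $k=N=KL$. Identify $\mathbb Z_N$ with $\mathbb Z_K\times\mathbb Z_L$, and write positions as $(t,u)$. Put $c_a(t)=\cos(2\pi at/K)$. The input $x^\sigma$ has three channels:
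$$\mathbf 1[u=0]\sum_{a=1}^LE(\sigma)_ac_a(t),\qquad \mathbf 1[u=0]\sum_{a=1}^Lc_a(t),\qquad 1.$$
Its norm is $\sqrt2$.

**Decoding by delays.** Fix $i$, and label the sets of $\mathcal M_i$ by distinct $u\in\mathbb Z_L$, writing $Y_u=\{a_{u1},\dots,a_{uq}\}$. Let $\kappa_u$ be the average of $\prod_{a\in Y_u}c_a^2$ over $\mathbb Z_K$. We have $\kappa_u\ge2^{-q}$, because $c_a^2=(1+c_{2a})/2$ and every product of these cosines has nonnegative average. Put $\theta_u=(2^q\kappa_u)^{-1/(2q)}\le1$.

Let $P_a$ project onto the frequencies $\pm a$ in the first coordinate, and let $D_u$ delay the second coordinate by $u$. For $j=1,\dots,q$, the operator
$$U_j=\sum_u\theta_uD_uP_{a_{uj}}$$
is a real convolution. Its norm is at most $1$, since its terms act on orthogonal frequency bands.

Applied to the first channel, $U_j$ gives $\theta_uE(\sigma)_{a_{uj}}c_{a_{uj}}(t)$ at $(t,u)$, and zero if $u$ is not a label. Applied to the second channel, it gives the same expression without the code symbol. All $2q$ resulting signals take values in $[-1,1]$, and their product has average
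$$f_i(\sigma)=\frac{2^{-q}}L\sum_{Y\in\mathcal M_i}\prod_{a\in Y}E(\sigma)_a.$$
Thus $|f_i|\le1/2$, and $\mathbb E_\sigma[\sigma_if_i(\sigma)]\ge2\gamma$ for a constant $\gamma>0$.

Fix a ReLU network with one hidden layer that approximates multiplication on $[-1,1]^{2q}$ within $\gamma$. Compose it with these convolutions and pool. This gives a layer $F_i$ with $O(1)$ filters and
$$s(F_i)=O(1),\qquad |F_i(x^\sigma)|\le1,\qquad \mathbb E_\sigma[\sigma_iF_i(x^\sigma)]\ge\gamma.$$

**Counting.** Let $F_\sigma=\frac1n\sum_i\sigma_iF_i$. At least a $\gamma/2$ fraction of the messages satisfy $F_\sigma(x^\sigma)\ge\gamma/2$. For each $\sigma$, Hoeffding's inequality shows that at most an $e^{-\gamma^2n/32}$ fraction of the $\sigma'$ satisfy $F_{\sigma'}(x^\sigma)\ge\gamma/4$. Greedy selection therefore gives $e^{\Omega(n)}$ layers that are pairwise $\gamma/4$-separated in the supremum norm on $\{x^\sigma\}$.

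Suppose that each has a $(\gamma/32)$-coreset with at most $m\le n$ filters. The pooled coresets are $\gamma/8$-separated and have supremum norm at most $2$. They lie in at most $\binom{O(n)}m$ linear spaces of dimension at most $m$. By volume comparison, each space contains at most $(1+32/\gamma)^m$ of them. Hence $(O(n/m))^m\ge e^{\Omega(n)}$, which forces $m=\Omega(n)$. Dividing the layers by a constant makes their total sensitivity at most $1$. ∎

### A.6 Proof of Proposition 9

We use the random-subset argument of Katz and Trevisan (2000). Rescale so that $\|w_i\|_1+|\beta_i|=1$, and put $f_i(x)=\mathbb E_t\phi((w_i*x)_t+\beta_i)\in[0,1]$. Sample $m$ filters in proportion to $|\alpha_i|$. Let $q=\lceil(28/\varepsilon)^2\rceil$, assume $N\ge q^3$, and put $\rho=(q^3/N)^{1/q}$.

Fix $x$ and a filter with $w_i\ne0$; the other filters are constant. Draw $q$ offsets independently, with probabilities proportional to the absolute values of its weights. Let $U$ be the set of these offsets, and let $\hat w$ be the resulting unbiased estimate of $w_i$. Then $\|\hat w\|_1\le\|w_i\|_1$, and $\mathbb E|((\hat w-w_i)*x)_t|\le q^{-1/2}$.

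Let $R$ contain each position independently with probability $\rho$, and define
$$\hat f_i=\mathbb E_{\hat w}\,\mathbb E_t\Big[\rho^{-|U|}\,\mathbf 1[t+U\subseteq R]\,\phi((\hat w*x)_t+\beta_i)\Big].$$
This depends on $x$ only through $x|_R$. For fixed $\hat w$, each term has variance at most $\rho^{-q}$ and is correlated with at most $q^2$ terms. The average over $t$ therefore has variance at most $q^2\rho^{-q}/N=1/q$. It follows that $\mathbb E_R|\hat f_i-f_i(x)|\le2q^{-1/2}$.

Round $x$ to a grid of step $1/q$, which changes each $f_i$ by at most $1/q$. By Markov's inequality, some $R$ of size at most $3\rho N$ then estimates the $m$ sampled values with average error at most $7q^{-1/2}$. We may clip the estimates to $[0,1]$.

The vectors $(f_{i_j}(x))_{j\le m}$ thus have a cover of size $\exp O(\rho N\log(qN))$ at this accuracy. Symmetrization and Massart's finite-class lemma bound the expected uniform error by
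$$14q^{-1/2}+O\Big(\sqrt{\rho N\log(qN)/m}\Big).$$
This is at most $\varepsilon$ for some $m=O_\varepsilon(N^{1-1/q}\log N)$. ∎
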